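# Abstract representations in deep networks single out Gaussian latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural populations often encode latent variables along fixed, orthogonal directions. Wang, Johnston and Fusi proved that such abstract representations minimize the weight-decay loss of a network with one hidden layer whose labels are the latent variables. They left open what the global minima of deep networks are, and whether abstraction can arise when the labels depend nonlinearly on the latent variables. Here we address both questions for ReLU networks with whitened inputs, in the limit of many stimuli. Our main tool is a sharp inequality that bounds the weight cost of a network of any depth and width by the entropy of its output. For independent latent variables of equal variance, we prove that the global minima are abstract in every layer and at every depth if and only if the variables are Gaussian. For binary variables, this fails from depth six onward. We then show that very deep networks act as volume-preserving normalizing flows. For a nonparametric family of nonlinear mixtures of Gaussian variables, the first hidden layer of every global minimum converges to the latent variables, up to a rotation. Depth and weight decay can therefore produce an abstract representation of variables that the network is never shown.

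## I. Introduction

In several brain areas, changing one task variable moves the population activity in a direction that does not depend on the other variables [2]. This geometry is called abstract, and it lets a linear readout generalize to new conditions. It also appears in artificial networks trained on many tasks with shared latent variables [3].

Wang, Johnston and Fusi [1] gave a mathematical explanation. With one hidden layer, whitened inputs and binary labels equal to the latent variables, every global minimum of the regularized loss is abstract. This explanation has two limits. First, the underlying convex formulation is lost in deep networks, where the abstract solution was shown only to be a local minimum. Second, the labels already have the abstract geometry, and the hidden layer copies it. One would like to know whether a network can *find* latent variables that are nonlinearly mixed in its labels. Without an inductive bias this is impossible [4].

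We show that depth and weight decay provide such a bias, and that it favors Gaussian variables. When the labels are independent Gaussians, the abstract solution is the global optimum at every depth. When they are independent but not Gaussian, a deep enough network does better by recoding them. When they are suitable nonlinear mixtures of Gaussians, the same recoding undoes the mixture.

Section II reduces training to a coding problem and states the entropy bound. Section III treats labels that equal the latent variables, and Section IV treats nonlinear labels. Section V gives extensions. Complete proofs are in the Supplementary Information (SI).

## II. The analytical framework

### A. Data and network model

We use the deep architecture of [1]. The inputs $x^1,\dots,x^P$ are whitened, that is, orthonormal. The labels $y^i\in\mathbb R^d$, $d\ge2$, are independent samples from a law $\mu$ with finite, nonzero variance. With $\phi(t)=[t]_+$, the network is

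$$r^1=\phi(W^1x+b),\qquad r^l=\phi(W^lr^{l-1})\quad(1<l<L),\qquad f(x)=W^Lr^{L-1}.$$

The loss is

$$\mathcal L=\sum_{i=1}^P|y^i-f(x^i)|^2+\lambda\Big(|b|^2+\sum_{l=1}^L\|W^l\|_F^2\Big).\tag{1}$$

The depth $L\ge2$, the width $M\ge d+3$ and the regularization strength $\lambda>0$ are fixed as $P\to\infty$. Limits in $L$ are taken afterward, and $M$ may depend on $L$ in any way.

### B. The effective energy

Whitened inputs let the first layer assign any activity to any stimulus, at a cost proportional to the variance of that activity. The remaining layers decode the label. Constant offsets become free as $P$ grows.

To describe the limit, put $\phi_b(t)=[t+b]_+-[b]_+$. We include the linear neuron $\phi_{+\infty}(t)=t$ and the null neuron $\phi_{-\infty}=0$. A **code** for $\mu$ consists of a centered random vector $u$, weights, biases and a constant $c$ such that

$$r^1=u,\qquad h^l=W^lr^{l-1},\qquad r^l_j=\phi_{b^l_j}(h^l_j),\qquad y=h^L+c\ \text{ has law }\mu.\tag{2}$$

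Its **energy** is

$$\mathcal E=\frac{\mathbb E|u|^2}{d}\prod_{l=2}^L\frac{\|W^l\|_F^2}{d}.\tag{3}$$

Rescaling a hidden layer changes neither $\mathcal E$ nor the geometry. We therefore **normalize** so that $\|W^l\|_F^2=d$ for $l\ge2$. Let $\mathcal E_L$ be the infimum of $\mathcal E$ over codes of depth $L$ and width at most $d+2$.

**Lemma 1.** *Almost surely the following holds. Choose any global minimum of (1) for each $P$, and normalize it. Then $\limsup_P\operatorname{Var}(r^1)\le d\,\mathcal E_L$, where $\operatorname{Var}$ is the total variance over stimuli. Every subsequence has a further subsequence along which the joint empirical law of the labels and the recentered hidden activities converges weakly to that of a normalized code with $\mathcal E\le\mathcal E_L$.*

We call these codes **limiting minima**. The lemma also holds for the exactly balanced binary classes of [1], as the class size grows (SI §1).

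### C. Abstractness of a layer

A layer is **abstract** in a latent vector $z$ if $r^l=Az+\text{const}$ almost surely. The coding vector of each variable is then the same in all conditions, so the parallelism score of [1, 2] equals one. The layer is **isometric** in $z$ if also $A^TA=I$. This is the geometry found in [1], up to scale.

### D. The entropy of the labels bounds the energy

Let $h(\mu)$ be the differential entropy and $N(\mu)=e^{2h(\mu)/d}/(2\pi e)$ the entropy power. The standard Gaussian has $N=1$, and we set $N=0$ if $\mu$ has no density.

**Theorem 1.** *Every code, of any depth and any widths, satisfies $\mathcal E\ge N(\mu)$.*

The proof follows the signal with an observer whose resolution improves by a factor $\sqrt e$ per layer. A singular value $\sigma$ obliges the observer to acquire about $\frac12\log_+(e\sigma^2)$ nats. The elementary inequality $\log_+(e\sigma^2)\le\sigma^2$ charges this information to weight decay, with equality only at $\sigma=0$ and $\sigma=1$. The proof also gives explicit remainder terms (SI §2), which determine the geometry of nearly optimal codes (SI §3).

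## III. Abstraction is optimal at every depth only for Gaussian latent variables

In this section the labels are the latent variables.

**Theorem 2.** *Let the coordinates of $y$ be independent, with mean zero and variance one.*

*(a) If $y$ is Gaussian, then for every $L\ge2$, every hidden layer of every limiting minimum is isometric in $y$.*

*(b) If $y$ is not Gaussian, there is an $L_0$ such that for $L\ge L_0$, no limiting minimum is abstract in $y$ in all its hidden layers. If $y$ has a density, the first hidden layer is not abstract.*

*(c) If $y$ is uniform on $\{\pm1\}^d$, one can take $L_0=6$.*

### A. Gaussian latent variables

The linear code $u=y$ has energy one, so it attains the bound of Theorem 1. All remainder terms must then vanish at a limiting minimum. This forces every neuron to operate in its linear range and every weight matrix to act as an isometry on the signal (SI §4).

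### B. Binary latent variables

A code that is abstract in all layers has $\mathcal E\ge1$ (SI §4). But two bits can share one neuron. If $u=y_1(2+y_2)$, then

$$y_1=\tfrac12\big(|u+1|-|u-1|\big),\qquad y_2=\tfrac12\big(|u+1|+|u-1|\big)-2.\tag{4}$$

Packing and unpacking have a fixed cost, while each intermediate layer saves one dimension. The resulting energy is $\big((d-2+40^{1/L})/d\big)^L$, which is below one for $L\ge6$. For large classes, the layerwise abstract solution of [1] is therefore not a global minimum at these depths.

### C. General latent variables

Continuous variables cannot be packed into fewer dimensions. A deep network can instead bend their distribution at almost no cost.

**Lemma 2.** *Let $\Pi$ be an orthogonal projection of rank $k$ in $\mathbb R^d$, and let*

$$T(x)=x+\sum_{j=1}^n a_j[w_j\cdot x+b_j]_+,\qquad \Pi w_j=w_j,\quad \Pi a_j=0.$$

*Suppose $n=o(L)$ and $\sum_j|a_j||w_j|=O(1)$. Then $T$ is computed by a chain of $L$ weight matrices, with at most $d+1$ neurons $\phi_b$ per layer, such that*

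$$\sum_l\big(\|W^l\|_F^2-d\big)\le\Big(\frac{8k(d-k)}{d}+o(1)\Big)\frac{\log^2L}{L}.$$

The network slowly amplifies the directions that it reads and shrinks those that it writes. It applies the shear with very small weights, then undoes the stretching. Jacot used this device in an example of diverging representations [6]. For any non-Gaussian law in Theorem 2, some shear lowers the total variance, which gives part (b).

## IV. Deep networks uncover Gaussian latent variables behind nonlinear labels

Now let $y=G(z)$, where $z\sim\mathcal N(0,I_d)$ is unobserved. With one hidden layer, every limiting minimum is affine in $y$, because any component of $u$ in the kernel of $W^2$ only adds energy. A shallow network thus inherits the distortion in $G$.

### A. The first layer Gaussianizes the labels

Write $p^*$ for the symmetric decreasing rearrangement of a density $p$.

**Theorem 3.** *(a) If $\mu$ has density $p$, then*

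$$N(\mu)\le\liminf_{L\to\infty}\mathcal E_L\le\limsup_{L\to\infty}\mathcal E_L\le\frac1d\int|x|^2p^*(x)\,dx.\tag{5}$$

*(b) If $G$ is a volume-preserving bijection, both bounds equal one. Choose any limiting minimum for each $L$. The law of its first hidden layer is within $o(1)$, in Wasserstein-2 distance, of a standard Gaussian on a $d$-dimensional subspace. Its last hidden layer satisfies $r^{L-1}-O_Ly-c_L\to0$ in probability, for some isometries $O_L$ and constants $c_L$.*

The hidden layers therefore form a flow from a Gaussian code to an abstract representation of the labels.

### B. The first layer recovers the latent variables

Theorem 3 does not identify the first layer with $z$. Many nonlinear maps preserve both volume and the Gaussian law, such as rotations whose angle depends on $|z|$. The resulting ties are broken by terms of order $\log^2L/L$ in the energy.

Split $z=(z_{\rm I},z_{\rm II})\in\mathbb R^k\times\mathbb R^{d-k}$ and consider the labels

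$$y=B\begin{pmatrix}z_{\rm I}\\ z_{\rm II}+g(z_{\rm I})\end{pmatrix},\qquad g(x)=\int a\,[w\cdot x+b]_+\,d\pi(a,w,b).\tag{6}$$

Here $B$ is any invertible matrix, in units where $|\det B|=1$, and $\pi$ is any compactly supported probability measure. In particular, $g$ can be any ReLU network with one hidden layer. Equation (6) describes $k$ causes and $d-k$ noisy nonlinear effects, seen through a linear mixture. The network is given none of $B$, $g$ and $k$.

**Theorem 4.** *Assume (6) with $0<k(d-k)<2d$. Choose any limiting minimum for each $L$. Then its first hidden layer satisfies*

$$\min_{O^TO=I_d}\mathbb E\,|u-Oz|^2\longrightarrow0\qquad(L\to\infty).$$

The condition holds for every split when $d\le7$. In any dimension, it holds when there are at most two causes or at most two effects.

The proof has two main ideas (SI §6). First, a nearly optimal network can do appreciable nonlinear work only after stretching its signal to a condition number of almost $L$. The budget of Lemma 2 pays for just one such excursion, so the decoder is asymptotically triangular in suitable coordinates. Second, the only triangular Gaussian parametrizations of (6) are rotations of $z$.

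## V. Extensions

### A. Other nonlinearities and inputs

The proof of Theorem 1 uses only that the maps between weight matrices are 1-Lipschitz. It therefore covers tanh and leaky ReLU, provided $\|W^l\|_F^2=d$ or, after rescaling the nonlinearities, for arbitrary weights.

Theorem 2(a) also holds for target-aligned inputs. Suppose the centered input Gram matrix has norm at most one, and $y^i=Ax^i$ with $\|A\|_F^2=(1+o(1))Pd$. The lower bound in SI §1 is unchanged, and the upper bound uses $A$ as the first layer.

### B. Many latent variables

Let the coordinates of $y$ be independent with a common bounded density $\nu$. The two sides of (5) then agree as $d\to\infty$. Indeed, if $\omega_d$ is the volume of the unit ball, then $\omega_d|x|^dp^*(x)\le1$. Hence

$$\frac1d\int|x|^2p^*\le\frac{1}{d\,\omega_d^{2/d}}\Big(\int\nu^{1-2/d}\Big)^d\longrightarrow\frac{e^{2h(\nu)}}{2\pi e}.$$

For unit-variance variables, the optimal energy relative to the abstract code thus tends to the entropy power. For uniform variables this is $6/(\pi e)\approx0.70$.

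## VI. Discussion

In the shallow theory of [1], the hidden layer copies the geometry of the labels. In a deep network, weight decay instead rewards a code that carries the entropy of the labels with the least variance. This one principle explains why abstraction is optimal for Gaussian labels, why it is not for other independent labels, and why it can reappear for hidden Gaussian variables. We compare these results with three lines of work.

*Deep networks with weight decay.* Jacot showed that large depth favors low rank, and bounded the next correction to the cost by the Jacobian determinant [5, 6]. Our Lemma 3(i, ii) parallels his description of the weights. Those results concern the cost of a given function. Here the first-layer code is itself optimized and may occupy any number of dimensions, so a Jacobian bound does not suffice. Deep neural collapse is optimal for two classes [7], but loses to low-rank solutions for many classes [8, 9]. Theorem 2(c) is a multi-label counterpart of that failure, whereas the failure for continuous labels involves no loss of rank. Yang, Saxe and Latham solved the dynamics of abstraction in deep linear networks [10]. Rangamani and Unal observed collapse across layers in regression networks [11].

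*Information theory and flows.* Theorem 2 is analogous to the optimality of uncoded transmission for Gaussian sources [12]. Our observer adapts successive refinement with Gaussian measurements [13]. Shears are the coupling layers of NICE [14], and rearrangement describes the best fit by a volume-preserving flow [15]. In those works the architecture and the Gaussian prior are imposed. Here both follow from the loss (1).

*Identifiability.* Vafidis, Bhargava and Rangel showed that latent variables can be decoded from an optimal multi-task classifier of noisy evidence [16]. Nonlinear additive noise models are statistically identifiable [17], and their noise variables can be recovered by dedicated algorithms, up to mixing within causal layers, even after an unknown linear mixture [18]. The last step of SI §6 is a result of that kind. What is new in Theorem 4 is that an ordinary regression network selects this model class by itself.

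Our results concern global minima and take $P\to\infty$ first. They give no rate in $P$ and do not describe gradient descent, which may stay in the abstract local minimum of [1]. For binary labels we do not determine whether the last hidden layer remains abstract. The restriction $k(d-k)<2d$ comes from our proof, and we do not know whether it is necessary.

---

# Supplementary Information

The norm $\|\cdot\|$ is the operator norm. Constants $C$ may depend on $d$ and $\mu$, but not on depth or width.

## SI §1. Proof of Lemma 1

**Lower bound.** The inputs are orthonormal and $\phi$ is 1-Lipschitz, so $\|W^1\|_F^2\ge P\operatorname{Var}(r^1)$. Let $\mathcal E^{(P)}$ be (3) with $\operatorname{Var}(r^1)$ in place of $\mathbb E|u|^2$. The AM–GM inequality gives

$$\mathcal L\ge\sum_i|y^i-f(x^i)|^2+\lambda Ld\,\big(P\mathcal E^{(P)}\big)^{1/L}.\tag{S1}$$

**Upper bound.** Fix a normalized code of width at most $d+2$ and energy $\mathcal E$. Draw $u^i$ from the conditional law of $u$ given $y^i$. For independent labels or balanced classes, almost surely

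$$\sum_i|u^i|^2=(1+o(1))Pd\,\mathcal E,\qquad K:=1+\max_i|u^i|=o(\sqrt P).$$

Let $W^1=\sum_iu^i(x^i)^T$. All preactivations are $O(K)$. An ordinary ReLU network with the weights of the code and biases $O(K)$ in each layer therefore fits the labels exactly.

Put $s=(P\mathcal E)^{1/(2L)}$. Multiply $W^1$ by $s^{1-L}$ and the other matrices by $s$. Each matrix now has squared Frobenius norm $(1+o(1))ds^2$. The bias needed in layer $l$ is $O(\epsilon^Ls^l)$, where $\epsilon^L=K/s^L\to0$.

To supply these biases, let one spare neuron in layer $l$ hold the constant $(\epsilon s)^l$. This requires only a first-layer bias and additional weights of size $O(\epsilon s)$. Applying the construction to a minimizing sequence of codes gives

$$\min\mathcal L\le(1+o(1))\,\lambda Ld\,(P\mathcal E_L)^{1/L}.$$

By (S1), global minima have $\limsup\mathcal E^{(P)}\le\mathcal E_L$ and mean squared error $O(P^{1/L-1})\to0$.

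**Compactness.** Normalize the network, and feed the mean first-layer activity $\bar r^1$ through it. Let $b^l$ be the resulting preactivations. The deviations of the activities from this reference obey the recursion in (2), with $u=r^1-\bar r^1$.

The weights, the output constant and $\mathbb E|u|^2$ are bounded. The map $(b,t)\mapsto\phi_b(t)$ is continuous on $[-\infty,\infty]\times\mathbb R$. Along a subsequence, the decoders therefore converge locally uniformly and the law of $(u,y)$ converges weakly. The limit has $\mathbb Eu=0$ and zero error, so it is a code. Lower semicontinuity gives $\mathcal E\le\mathcal E_L$. ∎

The first-layer variance lost in this limit is at most $d(\mathcal E_L-\mathcal E)$. This is zero in Theorem 2(a), and tends to zero with $L$ in Theorems 3(b) and 4.

## SI §2. Proof of Theorem 1

We may assume $N(\mu)>0$ and rescale all activities so that $N(\mu)=1$. Normalize the code, and put

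$$\delta=\mathbb E|u|^2-d=d(\mathcal E-1),\qquad \psi(t)=t-\log_+(et)\ge0,\qquad\tau_l=e^{-(l-1)/2}.$$

**The observer.** We construct estimates $\hat h^l$ and $\hat r^l=\phi_{b^l}(\hat h^l)$, starting from $\hat r^1=0$. Their scaled errors are

$$\xi_l'=(h^l-\hat h^l)/\tau_l,\qquad \xi_l=(r^l-\hat r^l)/\tau_l.$$

Thus $\xi_1=u$. We set $\xi_L=\xi'_L$.

At layer $l$, write the singular value decomposition $\sqrt e\,W^l=\sum_is_ip_iq_i^T$. Include zero singular values, so that the $q_i$ form a basis. Let $x_i=q_i\cdot\xi_{l-1}$. For each $s_i>1$, draw a fresh standard Gaussian $\gamma_i$, put $\cos\theta_i=1/s_i$, and rotate:

$$\zeta_{l,i}=x_i\sin\theta_i+\gamma_i\cos\theta_i,\qquad x_i'=x_i\cos\theta_i-\gamma_i\sin\theta_i.$$

Then $s_ix_i=x_i'+\zeta_{l,i}\tan\theta_i$. Define

$$\hat h^l=W^l\hat r^{l-1}+\tau_l\sum_{s_i>1}\zeta_{l,i}\tan\theta_i\,p_i.$$

This estimate is a function of $\zeta_2,\dots,\zeta_l$ alone, and its error is

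$$\xi_l'=\sum_{s_i>1}x_i'p_i+\sum_{s_i\le1}s_ix_ip_i.\tag{S2}$$

**Second moment.** Let $n$ be the total number of Gaussians drawn, and let $\zeta=(\zeta_2,\dots,\zeta_L,\xi_L)\in\mathbb R^{n+d}$. Rotations preserve length, so telescoping gives $\mathbb E|\zeta|^2=d+\delta+n-\Lambda$, where

$$\Lambda=\sum_{l=2}^L\mathbb E\Big[\sum_{s_i\le1}(1-s_i^2)x_i^2+\big(|\xi_l'|^2-|\xi_l|^2\big)\Big].\tag{S3}$$

Every term is nonnegative, since the nonlinearity is 1-Lipschitz.

**Entropy.** Given $u$ and the earlier measurements, $\zeta_l$ is Gaussian with variances $s_i^{-2}$. Also $y$ is a function of $u$, and $\xi_L=(y-c-\hat h^L)/\tau_L$. Therefore

$$\begin{aligned}h(\zeta)&=h(y)+h(\zeta_2,\dots,\zeta_L\mid y)-d\log\tau_L\\&\ge h(y)+h(\zeta_2,\dots,\zeta_L\mid u)+\tfrac12d(L-1)\\&=\tfrac12(n+d)\log(2\pi e)+\tfrac12\sum_{l,i}\psi\big(\sigma_i(W^l)^2\big).\end{aligned}$$

The last line uses $\sum_{l,i}\sigma_i(W^l)^2=d(L-1)$.

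Let $D$ be the relative entropy of $\zeta$ with respect to the standard Gaussian. Then $2D=\mathbb E|\zeta|^2+(n+d)\log2\pi-2h(\zeta)$. The two computations give

$$2D+\Lambda+\sum_{l,i}\psi\big(\sigma_i(W^l)^2\big)\le\delta.\tag{S4}$$

In particular $\delta\ge0$. ∎

## SI §3. Codes that nearly attain the bound

Call neuron $j$ of layer $l$, for $1<l<L$, **silent** if $h^l_j+b^l_j\le0$. Let $W^l_j$ be its row of incoming weights, and put $Q_l(u)=\sum_{j\text{ silent}}|W_j^l|^2$.

**Lemma 3.** *Let $N(\mu)=1$, and let $\delta$ be small in terms of $d$.*

*(i) Write $W^l=U_lS_lV_l^T+R_l$, where the first term contains the top $d$ singular values. Then*

$$\delta_l:=\|R_l\|_F^2+\operatorname{tr}(S_l^2-I-\log S_l^2)=-\log\det S_l^2,\qquad\sum_l\delta_l\le\delta.$$

*(ii) The misalignments $\alpha_l=\|(I-V_{l+1}V_{l+1}^T)U_l\|$ satisfy $\sum_l\alpha_l^2\le C\delta$.*

*(iii) For each $\rho>0$, $\ \mathbb E\big[\mathbf 1_{|u|\le\rho}\sum_lQ_l(u)\big]\le C_\rho\delta$.*

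*(iv) The law of $u$ is within $C\sqrt\delta$, in Wasserstein-2 distance, of a standard Gaussian on a $d$-dimensional subspace.*

*Proof.* (i) By (S4), each squared singular value above $1/e$ equals $1+O(\sqrt\delta)$, and the others sum to at most $\delta$. Their total is $d$, so exactly $d$ are large. Thus $\delta_l=\sum_i\psi(\sigma_i(W^l)^2)$. The determinant identity follows from $\|W^l\|_F^2=d$.

We may now assume $0.9I\preceq S_l\preceq1.1I$ and $\|R_l\|\le0.1$. Writing $\theta_l$ for the diagonal matrix of angles, (S2) becomes

$$\xi_l'=J_l\xi_{l-1}-U_l(\sin\theta_l)\gamma_l,\qquad J_l=U_l(\cos\theta_l)V_l^T+\sqrt e\,R_l.\tag{S5}$$

Here $\|J_l\|\le0.7$ and $\sin^2\theta_l\succeq\frac12I$. Row $j$ of $J_l$ has norm at most $2|W^l_j|$.

(ii) Each coordinate of $\xi_l$ lies between zero and the same coordinate of $\xi'_l$. Hence $|\xi_l'-\xi_l|^2\le|\xi_l'|^2-|\xi_l|^2$, and (S3) gives

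$$\sum_{l=2}^{L}\mathbb E\Big[|(I-V_lV_l^T)\xi_{l-1}|^2+|\xi_l'-\xi_l|^2\Big]\le2\delta.\tag{S6}$$

The fresh noise in (S5) gives $\mathbb E|(I-V_{l+1}V_{l+1}^T)\xi_l'|^2\ge\alpha_l^2/2$. Together these prove (ii).

(iii) By (S5) and induction, $\mathbb E[|\xi_l|^2\mid u]\le|u|^2+2d$. Fix $u$ with $|u|\le\rho$. With conditional probability at least $\frac12$, we have $|\xi_{l-1}|^2\le2(\rho^2+2d)$.

Suppose neuron $j$ is silent, and row $j$ of $R_l$ is no longer than row $j$ of $U_l$. Given the past on the event above, $\xi'_{l,j}$ is Gaussian. Its mean is at least $-C_\rho|W^l_j|$ and its variance is at least $|W^l_j|^2/5$.

Whenever $\xi'_{l,j}>0$, the estimate is also below threshold, so $\xi_{l,j}=0$. The conditional contribution of this neuron to $\Lambda$ is therefore at least

$$\mathbb E\big[[\xi'_{l,j}]_+^2\mid u\big]\ge c_\rho|W_j^l|^2.$$

The remaining rows have total squared norm at most $3\sum_l\|R_l\|_F^2\le3\delta$. Since $\Lambda\le\delta$, this proves (iii).

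(iv) Inverting the rotations and using (S6),

$$\xi_{l-1}=V_l\big((\sin\theta_l)\zeta_l+(\cos\theta_l)U_l^T\xi_l\big)+O_{L^2}(\sqrt\delta).$$

The main term is a contraction of $(\zeta_l,\xi_l)$, and it damps $\xi_l$ by a factor of at most $0.7$. Iterating gives $u=A\zeta+O_{L^2}(\sqrt\delta)$, with $\|A\|\le1$ and $\operatorname{rank}A\le d$.

Talagrand's inequality [19] states that the squared Wasserstein-2 distance to the standard Gaussian is at most twice the relative entropy. We may thus replace $\zeta$ by a standard Gaussian, with a further $L^2$ error of at most $\sqrt\delta$. Since $\mathbb E|u|^2\ge d$, we get $\|A\|_F^2\ge d-C\sqrt\delta$. The top $d$ singular values of $A$ are therefore $1-O(\sqrt\delta)$. ∎

Next consider codes with $\delta\to0$ as $L\to\infty$. Choose $\omega\to\infty$ with $\omega\le L$ and $\omega^2\delta\to0$. Let $\rho\to\infty$ so slowly that $\rho,C_\rho\le\omega$. By (iii) and Markov's inequality, the set

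$$\Omega=\Big\{u:\ |u|\le\rho,\ \sum_lQ_l(u)\le\omega^2\delta\Big\}$$

has probability tending to one. Define the signal coordinates and their linear evolution by

$$v_l=U_l^Th^l,\qquad A_l=S_{l+1}V_{l+1}^TU_l.$$

For two points of $\Omega$, let $\Delta$ denote the difference of any quantity between them.

**Lemma 4.** *For large $L$ and every pair in $\Omega$, there are $\eta_l\ge0$ with $\sum_l\eta_l\le C\omega^2\delta$ such that*

$$|\Delta v_{l+1}-A_l\Delta v_l|\le\eta_l|\Delta r^{l-1}|,\qquad|\Delta r^{l-1}|\le3|\Delta v_l|+t_l.\tag{S7}$$

*Here $t_l=(4\epsilon)^{l-2}|\Delta u|$ and $\epsilon=\sqrt\delta+C\omega^2\delta$.*

*Proof.* We have $\Delta r^l=\Theta\,\Delta h^l$ for a diagonal $\Theta$ with entries in $[0,1]$. Hence

$$\Delta r^l=U_l\Delta v_l+\big(R_l-(I-\Theta)W^l\big)\Delta r^{l-1}.\tag{S8}$$

Let $Z$ project on the neurons that are silent at either point, so that $I-\Theta=Z(I-\Theta)Z$. Put $\beta_l=\|ZW^l\|_F$. Then $\sum_l\beta_l^2\le2\omega^2\delta$.

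The ranges of $U_l$ and $V_{l+1}$ have equal dimension, so also $\alpha_l=\|(I-U_lU_l^T)V_{l+1}\|$. It follows that $\|V_{l+1}^TR_l\|\le\alpha_l\|R_l\|$ and $\|ZV_{l+1}\|\le2\beta_l+\alpha_l$. Multiplying (S8) by $S_{l+1}V_{l+1}^T$ gives the first inequality, with $\eta_l=C(\alpha_l^2+\beta_l^2+\|R_l\|^2)$.

The second inequality is trivial for $l=2$. Suppose it holds for $l$. Since $\|A_l^{-1}\|\le2$,

$$|\Delta v_l|\le2|\Delta v_{l+1}|+2\epsilon(3|\Delta v_l|+t_l).$$

Also $|\Delta r^l|\le|\Delta h^l|\le|\Delta v_l|+\epsilon(3|\Delta v_l|+t_l)$. For small $\epsilon$, these give $|\Delta r^l|\le3|\Delta v_{l+1}|+4\epsilon t_l$. ∎

## SI §4. Proofs of Lemma 2 and Theorem 2

**Lemma 2.** Let $H=(\Pi-\frac kdI)\log L$. This matrix is traceless, and $\|H\|_F^2=\frac{k(d-k)}d\log^2L$. Let $m=\lfloor L/2\rfloor-n$. Use $m$ linear layers $e^{H/m}$ at the start and $m$ layers $e^{-H/m}$ at the end. Each has

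$$\|e^{\pm H/m}\|_F^2-d=(2+o(1))\|H\|_F^2/m^2.$$

These terms sum to the stated bound.

Between the two groups we must compute $e^HTe^{-H}$. It is the composition of the $n$ shears $x\mapsto x+a_j'[w_j'\cdot x+b_j]_+$, where $a_j'=e^Ha_j$ and $w_j'=e^{-H}w_j$. Note that $|a_j'||w_j'|=|a_j||w_j|/L$. Rescale each neuron so that $|a_j'|=|w_j'|$. One shear then uses the two matrices $(I,w_j')^T$ and $(I,a_j')$, with $d$ linear neurons and one ReLU between them. Their total excess norm is $O(1/L)$. If $L$ is odd, insert an identity layer. ∎

**Theorem 2(a).** The linear code gives $\mathcal E_L\le1$, so every limiting minimum has $\delta=0$. By Lemma 3, $S_l=I$, $R_l=0$ and $\alpha_l=0$. By (S6), $u$ lies in the range of $V_2$. By Lemma 3(iii), a neuron with nonzero incoming weights is almost never silent.

Thus $r^l=W^lr^{l-1}+\text{const}$ almost surely. For $l<L$, the matrix $W^l$ maps the range of $V_l$ isometrically onto that of $V_{l+1}$. The matrix $W^L$ maps the range of $V_L$ isometrically onto $\mathbb R^d$. Every layer is therefore isometric in $y$.

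**Abstract codes have $\mathcal E\ge1$.** Let $u=Ay$, so that $\mathbb E|u|^2=\|A\|_F^2$. We claim that

$$I=W^L\Theta_{L-1}W^{L-1}\cdots\Theta_2W^2A\tag{S9}$$

for diagonal matrices $\Theta_l$ with entries in $[0,1]$, provided either $y$ has a density or all layers are abstract.

If $y$ has a density, the map from $y$ to the output is piecewise affine and equals the identity on a set of positive volume. Differentiating on a suitable piece gives (S9).

If all layers are abstract, each neuron satisfies $\phi_b(w\cdot y+\beta)=w'\cdot y+\beta'$ on the support of $\mu$, which is a product set. Varying one coordinate gives $w_i'=\theta_iw_i$ with $\theta_i\in[0,1]$. If $w_i,w_j\ne0$, varying both coordinates gives

$$\phi_b(t+s+s')-\phi_b(t+s)-\phi_b(t+s')+\phi_b(t)=0\qquad\text{for some }s,s'>0.$$

By convexity, $\phi_b$ is affine on $[t,t+s+s']$, so $\theta_i=\theta_j$. Hence $w'=\theta w$, and (S9) follows.

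The product of the top $d$ singular values is submultiplicative. It is at most one for $\Theta_l$, and at most $(\|W\|_F^2/d)^{d/2}$ for any $W$. So (S9) implies $\mathcal E\ge1$. For (b) and (c) it remains to show $\mathcal E_L<1$.

**Theorem 2(b).** Suppose $\mathbb E\big[(a\cdot y)[w\cdot y+b]_+\big]=0$ for all $a\perp w$ and all $b$. Differentiating in $b$ gives $\mathbb E[a\cdot y\mid w\cdot y]=0$. As in [20], the characteristic function then satisfies $a\cdot\nabla\hat\mu(w)=0$ for $a\perp w$. Thus $\hat\mu(w)=F(|w|^2)$ for some continuous $F$. Independence gives $F(s+t)=F(s)F(t)$, so $y$ is Gaussian.

For non-Gaussian $y$, some such expectation is therefore nonzero. For a small $t$ of the appropriate sign, $u=y-ta[w\cdot y+b]_+$ has total variance below $d$. We recover $y=u+ta[w\cdot u+b]_+$. Centering $u$ and applying Lemma 2 gives $\limsup_L\mathcal E_L<1$.

**Theorem 2(c).** In (4) we have $\mathbb Eu^2=5$. Pass $u$ through $L-3$ linear layers of weight one. Computing the four ReLUs $[\pm u\pm1]_+$ takes a matrix of squared norm 4, and the readout has squared norm 2. The product of these $L$ factors is 40.

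Rescale so that each factor equals $40^{1/L}$, and carry the other $d-2$ labels linearly in parallel. This code has width $d+2$ and energy $\big((d-2+40^{1/L})/d\big)^L$. Since $40<2^6$, the energy is below one for $L\ge6$. ∎

## SI §5. Proof of Theorem 3

**(a)** The lower bound is Theorem 1. For the upper bound, let $\mathcal G$ be the group generated by the shears $x\mapsto x+a[w\cdot x+b]_+$ with $a\perp w$. For $T\in\mathcal G$, divide the layers evenly among the factors of $T^{-1}$ and apply Lemma 2. This gives

$$\limsup_L\mathcal E_L\le\mathbb E|T(y)|^2/d.\tag{S10}$$

The bound extends to all $L^2(\mu)$ limits of elements of $\mathcal G$.

A *coordinate shear* adds to one coordinate a bounded measurable function of the others. ReLU ridge functions span a dense subspace of $L^2$ for any law with finite second moment. So a coordinate shear can be approximated by $\mathcal G$ under any such law. Finite compositions can be approximated too. First replace the outermost factor by an element of $\mathcal G$, which is Lipschitz, and then approximate the remaining factors by induction.

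Tile $\mathbb R^d$ with cubes of side $\epsilon$, as in Lax's approximation of measure-preserving maps [21]. Shifting one line of cubes by one step is a coordinate shear. The commutator of the shifts of two crossing lines is a 3-cycle of neighboring cubes. These 3-cycles generate all even permutations of finitely many cubes. Hence (S10) holds for every such permutation.

Fix a centered ball $\mathcal K$. Sort the cubes inside it so that cubes of larger probability lie closer to the origin. If necessary, swap two adjacent cubes to make the permutation even. As $\epsilon\to0$,

$$\mathbb E|T(y)|^2\longrightarrow\int|x|^2(p\mathbf 1_{\mathcal K})^*+\int_{\mathcal K^c}|x|^2p.$$

Indeed, the cube averages converge to $p\mathbf 1_{\mathcal K}$ in $L^1$, and rearrangement is an $L^1$ contraction. Each superlevel set of the sorted averages differs from a centered ball only within a shell of thickness $O(\epsilon)$. Since $(p\mathbf 1_{\mathcal K})^*\le p^*$, enlarging $\mathcal K$ proves (5).

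**(b)** Here $p^*$ is the standard Gaussian density and $N(\mu)=1$, so $\delta\to0$. The first claim is Lemma 3(iv).

For pairs in $\Omega$, Lemma 4 gives $|\Delta r^{L-2}|\le C|\Delta y|+o(1)$. Equation (S8) then gives

$$|(I-V_LV_L^T)\Delta r^{L-1}|=o(1)(1+|\Delta y|).$$

Also $V_L^T\Delta r^{L-1}=S_L^{-1}U_L^T\Delta y$, and $S_L\to I$. Fix one point of the pair, with bounded label. The second claim follows with $O_L=V_LU_L^T$. ∎

## SI §6. Proof of Theorem 4

The mixture (6) preserves volume, so $N(\mu)=1$. The density of $y$ is continuous and positive.

**Step 1: the budget.** Let $n=\lceil L/\log L\rceil$. Averaging $n$ independent neurons drawn from $\pi$, as in [22], gives some $g_n$ with $\mathbb E|g-g_n|^2(z_{\rm I})=O(1/n)$. Use the first layer

$$u=\big(z_{\rm I},\ z_{\rm II}+g(z_{\rm I})-g_n(z_{\rm I})\big),$$

centered. Its variance is $d+O(1/n)$, because $z_{\rm II}$ is independent of $z_{\rm I}$.

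The label is obtained exactly by applying the shear defined by $g_n$, followed by $B$. Write $B=Oe^{H}$ with $O$ orthogonal and $H$ symmetric and traceless. Spreading $e^H$ over $n$ layers adds excess norm $O(1/n)$. By Lemma 2, every limiting minimum satisfies

$$\delta\le\Big(\frac{8k(d-k)}d+o(1)\Big)\frac{\log^2L}L.\tag{S11}$$

By assumption, the constant is below 16. We apply SI §3 with $\omega=\log L$.

**Step 2: three nearly linear stretches.** Lemma 3(i) gives $\log^2\operatorname{cond}(S_l)\le(1+o(1))\delta_l$. The singular values of $V_{l+1}^TU_l$ lie in $[\sqrt{1-\alpha_l^2},1]$. By Cauchy–Schwarz,

$$\sum_l\log\operatorname{cond}(A_l)\le(1+o(1))\sqrt{L\delta}+C\delta.$$

Each term is $o(1)$. By (S11), there are a fixed $\vartheta<1$ and layers $100\le l_1\le l_2\le l_3\le L$ that split this sum into four parts, each at most $\vartheta\log L$.

Let $\Phi_{m,l}=A_{m-1}\cdots A_l$ for $m\ge l$, and $\Phi_{l,m}=\Phi_{m,l}^{-1}$. Lemma 3(i, ii) gives $|\det\Phi_{m,l}|=1+o(1)$ uniformly. If $l$ and $m$ lie in the same part, then $\Phi_{m,l}$ has condition number at most $L^\vartheta$ and norm at most $2L^\vartheta$.

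For a pair in $\Omega$, put $x_l=\Phi_{m,l}\Delta v_l$. When $l$, $l+1$ and $m$ lie in the same part, (S7) gives

$$|x_{l+1}-x_l|\le CL^\vartheta\eta_l\,(|x_l|+t_l).$$

The coefficients sum to at most $L^{\vartheta-1+o(1)}$, and $t_l\le L^{-40}$ for $l\ge100$. Apply the discrete Gronwall inequality on three intervals: on $[2,l_1]$ with $m=2$, on $[l_3,L]$ with $m=L$, and on $[l_1,l_3]$ with $m=l_2$. Define

$$\tilde u=\Phi_{2,l_1}v_{l_1},\qquad\tilde y=U_L\Phi_{L,l_3}v_{l_3},\qquad X=\Phi_{l_2,2},\qquad Y=\Phi_{l_2,L}U_L^T.$$

For some $\varepsilon=L^{-c}$ with $c>0$ fixed, all pairs in $\Omega$ satisfy

$$|\Delta\tilde u-\Delta v_2|\le\varepsilon|\Delta u|,\tag{S12}$$

$$|\Delta\tilde y-\Delta y|\le\varepsilon|\Delta y|+L^{-40},\tag{S13}$$

$$|Y\Delta\tilde y-X\Delta\tilde u|\le\varepsilon|X\Delta\tilde u|+L^{-40}.\tag{S14}$$

The singular values of $X$ and $Y$ lie in $[1/L,L]$.

Define $\Psi_j(x)=\inf_\Omega\big(\tilde y_j-y_j+\varepsilon|x-y|\big)$. This function is $\varepsilon$-Lipschitz. By (S13), $\Psi_j(y)$ is within $L^{-40}$ of $\tilde y_j-y_j$ on $\Omega$. So (S14) holds with $\bar y=y+\Psi(y)-\Psi(0)$ in place of $\tilde y$, and with additive error $L^{-38}$.

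The map $y\mapsto\bar y$ is bi-Lipschitz with constants tending to one, and it converges pointwise to the identity. By change of variables and Scheffé's lemma, the law of $\bar y$ tends to $\mu$ in total variation.

**Step 3: the decoder is nearly triangular.** Take the singular value decomposition $X=O_0\operatorname{diag}(\kappa)O_1$, with $\kappa_1\ge\dots\ge\kappa_d$. Factor $Y=O_0TO_2$, with $T$ lower triangular and $O_2$ orthogonal. Put

$$u'=O_1\tilde u,\qquad y'=O_2\bar y,\qquad c_i=T_{ii}/\kappa_i.$$

Then $\prod_i|c_i|\to1$.

Consider two points of $\Omega$ for which $y'_{<i}$ lies in the same grid cell of side $L^{-10}$. The first $i-1$ entries of $T\Delta y'$ are $O(L^{-9})$. Its $i$th entry is $T_{ii}\Delta y_i'+O(L^{-9})$.

By (S14), the vector $w=\operatorname{diag}(\kappa)\Delta u'$ satisfies $|w_{<i}|\le\varepsilon|w|+O(L^{-9})$. Since the $\kappa_j$ decrease, $|w|\le2\kappa_i|\Delta u'|+O(L^{-9})$. Taking the $i$th entry in (S14) and dividing by $\kappa_i$ gives

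$$|\Delta u_i'-c_i\Delta y_i'|\le2\varepsilon|\Delta u'|+O(L^{-8}).$$

Let $\hat u=O_1V_2^Tu$. On $\Omega$ we have $|\Delta u|\le2\log L$, so (S12) and Lemma 3(i) give $\Delta u'=\Delta\hat u+o(1)$. Hence there are functions $f_i$, constant on cells, such that

$$\hat u_i=c_iy_i'+f_i(y'_{<i})+o(1)\qquad\text{uniformly on }\Omega.\tag{S15}$$

**Step 4: the limit.** From any subsequence, extract a further one along which $O_2$ converges to some $O_\infty$, and $(\hat u,y)$ converges in law to some $(u^\infty,y)$. Then $\mathbb E|u^\infty|^2\le d$.

Put $x=O_\infty y$. The law of $y'$ tends to that of $x$ in total variation. By a maximal coupling, we may alter $y'$ on an event of vanishing probability so that the two laws coincide. Then (S15) still holds in probability, and $(\hat u,y')$ converges in law to $(u^\infty,x)$.

Resample $y_i'$ conditionally on $y'_{<i}$, and call the result $y_i''$. By (S15), $c_i(y_i'-y_i'')$ is tight. The difference $y_i'-y_i''$ has a fixed law with no atom at zero, so $c_i$ is bounded. We may thus assume that each $c_i$ converges. Keeping the notation for the limits, we have $\prod_i|c_i|=1$.

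Let $\chi_i(x)=x_i-\mathbb E[x_i\mid x_{<i}]$. For every bounded continuous $\varphi$,

$$\mathbb E\big[\varphi(f_i(y'_{<i}))\,\chi_i(y')\big]=0.$$

The law of $y'$ is fixed, so we can approximate $\chi_i$ in $L^1$ by bounded continuous functions and pass to the limit. This gives $\mathbb E[\varphi(u_i^\infty-c_ix_i)\chi_i(x)]=0$. By truncation, $u^\infty_i-c_ix_i$ is orthogonal to $\chi_i$. Hence so is $u_i^\infty-c_i\chi_i$. With $u^0=(c_i\chi_i(x))_{i\le d}$, we obtain

$$d\ge\mathbb E|u^\infty|^2=\mathbb E|u^0|^2+\mathbb E|u^\infty-u^0|^2.$$

The map $y\mapsto u^0$ is a volume-preserving bijection, so $u^0$ has entropy power one. By the maximum entropy property, $\mathbb E|u^0|^2\ge d$, with equality only for the standard Gaussian. Therefore $u^\infty=u^0$, and $u^0$ is standard Gaussian. Computing the density of $y$ through $u^0$ and through $z$ gives

$$|u^0|=|z|\quad\text{almost everywhere.}\tag{S16}$$

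**Step 5: uniqueness.** We prove the following claim by induction on $d$, the case $d=0$ being trivial.

*Let $\mathcal B\subseteq\mathbb R^d$ be a subspace. Let $F:\mathbb R^d\to\mathcal B$ be Lipschitz and invariant under translations by $\mathcal B$, and put $z(x)=x-F(x)$. Suppose that in some linear coordinates $x'$ we have $u^0_i=c_ix'_i+f_i(x'_{<i})$, with $c_i\ne0$ and $f_i$ measurable. If (S16) holds, then $u^0=Oz$ almost everywhere for some orthogonal $O$.*

The claim applies to (6) with $x=B^{-1}y$ and $\mathcal B=\{0\}\times\mathbb R^{d-k}$.

Let $t$ be the direction along which only $x'_d$ changes, scaled so that $u_d^0(x+st)=u_d^0(x)+s$. For almost every $x$, (S16) and continuity in $s$ give

$$|z(x+st)|^2=s^2+2s\,u_d^0(x)+|u^0(x)|^2.$$

By continuity in $x$, the left side is a monic quadratic in $s$ for every $x$.

For $\beta\in\mathcal B$ we have $z(x+\beta)=z(x)+\beta$. Subtracting the quadratics at $x+\beta$ and at $x$ shows that $\beta\cdot z(x+st)$ is affine in $s$. Hence $F(x+st)$ is affine in $s$. Since $F$ is Lipschitz, its slope $m\in\mathcal B$ cannot depend on $x$. With $\tau=t-m$, we conclude

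$$z(x+st)=z(x)+s\tau,\qquad|\tau|=1,\qquad u_d^0=\tau\cdot z.$$

We may assume $m=0$. If $t\in\mathcal B$, this already holds. Otherwise choose a linear form $\ell$ that vanishes on $\mathcal B$ and has $\ell(t)=1$. Replace $x$ by $x-\ell(x)m$, and $F$ by $F-\ell(\cdot)m$. This preserves $z$ and all the hypotheses, and turns $t$ into $\tau$.

Let $\Pi$ project on $\tau^\perp$. Then $\Pi z=\Pi x-\Pi F(\Pi x)$ has the required form in dimension $d-1$, with subspace $\Pi\mathcal B$. The vector $u^0_{<d}$ is triangular in linear coordinates of $\Pi x$, and $|u^0_{<d}|=|\Pi z|$. The induction hypothesis proves the claim.

**Conclusion.** Since $z$ is a continuous function of $y$, we have $\hat u\to Oz$ in probability along the subsequence. Moreover,

$$\mathbb E|\hat u|^2\le\mathbb E|u|^2=d+\delta\longrightarrow\mathbb E|z|^2.$$

The convergence therefore holds in $L^2$, and the component of $u$ outside the range of $V_2$ tends to zero in $L^2$. Thus $\mathbb E|u-V_2O_1^TOz|^2\to0$. Every subsequence has such a further subsequence, which proves the theorem. ∎

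## References

[1] B. Wang, W. J. Johnston and S. Fusi, A mathematical theory for understanding when abstract representations emerge in neural networks, arXiv:2510.09816 (2025).

[2] S. Bernardi et al., The geometry of abstraction in the hippocampus and prefrontal cortex, Cell 183, 954 (2020).

[3] W. J. Johnston and S. Fusi, Abstract representations emerge naturally in neural networks trained to perform multiple tasks, Nat. Commun. 14, 1040 (2023).

[4] A. Hyvärinen and P. Pajunen, Nonlinear independent component analysis: existence and uniqueness results, Neural Networks 12, 429 (1999).

[5] A. Jacot, Implicit bias of large depth networks: a notion of rank for nonlinear functions, arXiv:2209.15055 (2022).

[6] A. Jacot, Bottleneck structure in learned features: low-dimension vs regularity tradeoff, arXiv:2305.19008 (2023).

[7] P. Súkeník, M. Mondelli and C. Lampert, Deep neural collapse is provably optimal for the deep unconstrained features model, NeurIPS (2023).

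[8] P. Súkeník, C. Lampert and M. Mondelli, Neural collapse vs. low-rank bias: is deep neural collapse really optimal?, NeurIPS (2024).

[9] C. Garrod, J. P. Keating and C. Thrampoulidis, The implicit bias of depth: from neural collapse to softmax codes, arXiv:2605.23087 (2026).

[10] W. W. Yang, A. M. Saxe and P. E. Latham, How are linear representations learned? Exact solutions to the dynamics of abstraction, arXiv:2607.08843 (2026).

[11] A. Rangamani and A. Unal, Deep neural regression collapse, arXiv:2603.23805 (2026).

[12] T. J. Goblick, Theoretical limitations on the transmission of data from analog sources, IEEE Trans. Inf. Theory 11, 558 (1965).

[13] W. H. R. Equitz and T. M. Cover, Successive refinement of information, IEEE Trans. Inf. Theory 37, 269 (1991).

[14] L. Dinh, D. Krueger and Y. Bengio, NICE: non-linear independent components estimation, arXiv:1410.8516 (2014).

[15] F. Draxler, S. Wahl, C. Schnörr and U. Köthe, On the universality of volume-preserving and coupling-based normalizing flows, ICML (2024).

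[16] P. Vafidis, A. Bhargava and A. Rangel, Disentangling representations through multi-task learning, arXiv:2407.11249 (2024).

[17] P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf, Nonlinear causal discovery with additive noise models, NeurIPS (2008).

[18] R. Welch, J. Zhang and C. Uhler, Identifiability guarantees for causal disentanglement from purely observational data, arXiv:2410.23620 (2024).

[19] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6, 587 (1996).

[20] M. L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20, 272 (1986).

[21] P. D. Lax, Approximation of measure preserving transformations, Comm. Pure Appl. Math. 24, 133 (1971).

[22] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inf. Theory 39, 930 (1993).
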